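\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bbq}{\mathbb{Q}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbc}{\mathbb{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\kx}{K[\bx]}
\newcommand{\xpf}{\bx'-\mathbf{f}}
\newcommand{\vc}{\mathbf{V}_{\bbc}}
\newcommand{\vr}{\mathbf{V}_{\bbr}}
\newcommand{\alg}{\texttt{InvDecomp}}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\ini}{in}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

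\title{A B\'ezout Bound for the Largest Algebraic Invariant\\ Contained in a Variety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a polynomial vector field of degree at most $\delta$ in $n$ variables and polynomial constraints of degree at most $d$, where $d,\delta\geq1$. We prove that the codimension $c$ components of the largest complex invariant variety satisfying the constraints have total degree at most $B_c=\prod_{j=0}^{c-1}(d+j(\delta-1))$, and that this value is attained whenever $n\geq 3c+1$. It follows that the decomposition into regular differential systems, for which Simmons and Platzer obtained a nonelementary degree bound, can be chosen with all nondifferential polynomials of degree at most $B_n$. For rational input we compute it in time $(d+n\delta)^{O(n^2)}$ times a polynomial in the input length. We also show that the Lie derivatives of order at most $nB_n$ define the invariant as a set.
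\end{abstract}

\section{Introduction}

A safety proof for a continuous dynamical system usually rests on an \emph{invariant}, a set of states that trajectories cannot leave. Suppose that the dynamics $\bx'=\mathbf{f}(\bx)$ and the constraints $A=0$ are polynomial. The states whose trajectories obey the constraints for as long as they exist then form an algebraic variety, the largest invariant contained in the zero set of $A$. This variety is the weakest precondition for algebraic safety \cite{Boreale}, and it underlies template methods for generating invariants \cite{GP}. Its defining equations are the Lie derivatives of $A$ of all orders. Their degrees are in general unbounded, so B\'ezout's theorem does not directly say how complicated the variety can be.

Simmons and Platzer \cite{SP} compute the largest invariant by differential elimination. Their main theorem states that $\mathtt{RGA}_o$, a variant of the Rosenfeld--Gr\"obner algorithm \cite{BLOP}, decomposes it into smaller invariants, each described by a \emph{regular differential system}. They bound the degrees in the output by a tower of $n^2+n$ exponentials, where $n$ is the number of variables, and ask for a method of singly exponential complexity. For the degree of the variety itself, the best bound we know of comes from Binyamini's B\'ezout-type theorem for differential fields \cite{BinB}. It has the form $n^{O(n^2)}\max(d,\delta)^{O(n)}$, where $d$ and $\delta$ bound the degrees of $A$ and $\mathbf{f}$.

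We show that both problems are governed by the numbers
\[
B_c=d\,\bigl(d+(\delta-1)\bigr)\cdots\bigl(d+(c-1)(\delta-1)\bigr).
\]
The complex components of codimension $c$ have total degree at most $B_c$, and they can be described by regular differential systems whose nondifferential polynomials have degree at most $B_c$. Neither statement can be improved when $n\geq 3c+1$. For quadratic input, for instance, the tower becomes $B_n=(n+1)!$.

The number $B_c$ is what B\'ezout's theorem would give if a component of codimension $c$ were cut out by Lie derivatives of orders $0,\ldots,c-1$. This is often false. Our main observation is that suitable derivatives of these orders are nevertheless \emph{analytically independent} along the component, and that this weaker property gives the same bound.

\paragraph{Structure of the Paper}
Section \ref{background} collects standard material. Section \ref{components} proves the independence statement (Proposition \ref{indep}) and the degree bound (Theorem \ref{bezout}). The same method shows that the Lie derivatives of order at most $nB_n$ define the largest invariant (Theorem \ref{order}), improving the bound $2^{n+1}(d+(n-1)\delta)^n$ of \cite{BinM}. Section \ref{elimination} contains our strengthening of the decomposition theorem of \cite{SP} (Theorem \ref{main}), an algorithm that finds the decomposition for rational input in singly exponential time (Theorems \ref{correct} and \ref{time}), and the lower bound (Theorem \ref{lower}). Section \ref{related} discusses earlier work and the sources of our techniques, and Section \ref{conclusion} lists what remains open. Statements marked `Appendix' are proved after the references.

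\section{Mathematical Background}\label{background}

Throughout, $K$ is a subfield of $\bbc$ and $\bx=(x_1,\ldots,x_n)$. For an exponent vector $\alpha$ we write $|\alpha|$ for the sum of its entries. Nothing in this section is new.

\subsection{Ideals, Varieties, and Degrees}

We write $\vc(I)$ and $\vr(I)$ for complex and real zero sets. For a prime ideal $P$ of $\kx$, let $\kappa(P)$ be the fraction field of $\kx/P$. The variety $\vc(P)$ has pure codimension $\hgt P$, the height of $P$, and $\deg P$ denotes its degree. The degree of a reducible variety is the sum of the degrees of its components. We use the following facts, which hold over any field of characteristic zero when varieties are taken over its algebraic closure.

\begin{enumerate}
\item[(D1)] After an extension of the coefficient field, $P$ generates a radical ideal. Its minimal primes contract to $P$, have height $\hgt P$, and have degrees summing to $\deg P$.
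\item[(D2)] The closure of the image of a variety $X$ under a linear map has degree at most $\deg X$ \cite[Lemma 2]{Heintz}. If $X\subseteq\bbc^n$ is nonempty of pure codimension $c\geq1$, then for every linear map $\pi:\bbc^n\to\bbc^{n-c+1}$ in some nonempty Zariski open set, $\pi(X)$ is a hypersurface of degree $\deg X$ \cite[Lecture 18]{Harris}.
\item[(D3)] The elements of $P$ of degree at most $\deg P$ have zero set $\vc(P)$ \cite[Prop.~3]{Heintz}.
\end{enumerate}

\begin{theorem}[{Perron \cite[Satz 57]{Perron}, see also \cite{Jelonek}; Appendix}]\label{perron}
Let $g_0,\ldots,g_m\in K[X_1,\ldots,X_m]$ and let $e_0,\ldots,e_m$ be positive integers with $\deg g_i\leq e_i$. There is a nonzero $F\in K[Y_0,\ldots,Y_m]$ such that $F(g_0,\ldots,g_m)=0$ and every monomial $Y^\alpha$ of $F$ satisfies $\sum_i e_i\alpha_i\leq e_0e_1\cdots e_m$.
\end{theorem}

\subsection{Lie Derivatives and Invariant Ideals}\label{lie}

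\begin{notation}\label{setup}
Fix integers $d,\delta\geq1$, polynomials $\mathbf{f}=(f_1,\ldots,f_n)$ in $\kx$ of degree at most $\delta$, and a finite nonempty set $A\subseteq\kx\setminus\{0\}$ of polynomials of degree at most $d$. The Lie derivative is the derivation $L=\sum_i f_i\,\partial/\partial x_i$. Put
\[
\Lambda_j=\{L^ip\mid p\in A,\ 0\leq i\leq j\},\qquad d_j=d+j(\delta-1),\qquad B_c=d_0d_1\cdots d_{c-1},
\]
and let $J$ be the ideal of $\kx$ generated by $\bigcup_j\Lambda_j$. The elements of $\Lambda_j$ have degree at most $d_j$.
\end{notation}

An ideal $I$ is \emph{invariant} if $LI\subseteq I$. By Taylor's formula, $\vc(J)$ consists of the points whose local trajectory lies in $\vc(A)$. If $K\subseteq\bbr$, the real zero set of an invariant ideal is an invariant set of $\bx'=\mathbf{f}(\bx)$, and $\vr(J)$ is the largest invariant set contained in $\vr(A)$ \cite[Sect.~2.3]{SP}.

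\begin{lemma}[Appendix]\label{minprime}
Let $\partial$ be a derivation of a commutative $\bbq$-algebra and let $I$ be an ideal with $\partial I\subseteq I$. Then $\partial\mathfrak q\subseteq\mathfrak q$ for every minimal prime $\mathfrak q$ of $I$.
\end{lemma}

\begin{lemma}[Appendix]\label{growth}
Let $E$ be a field of characteristic zero with a derivation $\partial$, let $\kappa$ be a subfield with $\partial\kappa\subseteq\kappa$, and let $W\subseteq E$ be finite. Put $E_j=\kappa(\partial^iw\mid w\in W,\ 0\leq i<j)$ and $E_\infty=\bigcup_jE_j$. Then $\trdeg_\kappa E_j\geq\min(j,\trdeg_\kappa E_\infty)$.
\end{lemma}

\subsection{Regular Differential Systems}

We follow the terminology of \cite{SP,BLOP}. Let $K\{\bx\}$ be the ring of differential polynomials, with $K$ consisting of constants. We write $[C]$ for the differential ideal generated by $C$, and $I:S^\infty$ for the set of $g$ such that $sg\in I$ for some product $s$ of elements of $S$. The set $\{x_1'-f_1,\ldots,x_n'-f_n\}$ is abbreviated to $\xpf$.

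Fix the orderly ranking with $x_1<\cdots<x_n$. The \emph{leader} of a nonconstant differential polynomial is the highest derivative occurring in it. Its \emph{initial} is its leading coefficient with respect to the leader, and its \emph{separant} is its partial derivative with respect to the leader. A set of nonconstant polynomials with distinct leaders is \emph{triangular}.

\begin{definition}
A pair $(C,S)$ of finite subsets of $K\{\bx\}$ with $0\notin S$ is a \emph{regular differential system} if $C$ is triangular, $S$ contains the separants of $C$, and no proper derivative of a leader of $C$ occurs in $C\cup S$. We call it an \emph{explicit regular system} if moreover $S\subseteq\kx$ and every element of $C\setminus\kx$ belongs to $\xpf$.
\end{definition}

The systems returned by $\mathtt{RGA}_o$ are of this kind. Differential ideals and invariant ideals are linked by the identity
\begin{equation}\label{chain}
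h'-Lh=\sum_{j=1}^n\frac{\partial h}{\partial x_j}\,(x_j'-f_j)\qquad(h\in\kx).
\end{equation}

\begin{lemma}[Appendix]\label{phi}
Let $\phi:K\{\bx\}\to\kx$ be the $K$-algebra homomorphism with $\phi(x_i^{(k)})=L^kx_i$. Then $\phi^{-1}(I)=[\xpf,I]$ for every invariant ideal $I$, and $\phi^{-1}(J)=[\xpf,A]$.
\end{lemma}

\section{Lie Derivatives and the Components of the Largest Invariant}\label{components}

\subsection{Independence of the First Lie Derivatives}

In a field, successive derivatives gain transcendence degree at every step until they stop for good (Lemma \ref{growth}). The ideals $(\Lambda_j)$ have no such property, as their height can stay constant for many steps and then increase. We therefore move the problem into a field, using an associated graded ring.

\begin{lemma}\label{graded}
Let $P$ be a prime of $\kx$ of height $c\geq1$ and let $\mathcal O=\kx_P$. Suppose that $g_1,\ldots,g_s$ generate a $P\mathcal O$-primary ideal, and give $g_i$ a positive integer weight $\omega_i$. Let $I_k\subseteq\mathcal O$ be the ideal generated by the monomials in $g_1,\ldots,g_s$ of weight at least $k$, so that $I_k=\mathcal O$ for $k\leq0$. Suppose that $LI_k\subseteq I_{k-\varepsilon}$ for all $k$, where $\varepsilon\in\{0,1\}$ is fixed.

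Then there are a graded domain $G=\bigoplus_{k\geq0}G_k$ with $G_0=\kappa(P)$, a derivation $\partial$ of $G$, and additive maps $\ini_k:I_k\to G_k$ for $k\geq 0$, such that:
\begin{enumerate}
\item $\ini_0$ is the residue map, $\ini_k(I_{k+1})=0$, and $\ini_{k+l}(ab)=\ini_k(a)\ini_l(b)$ for $a\in I_k$, $b\in I_l$;
\item $\partial\ini_k(a)=\ini_{k-\varepsilon}(La)$ for $a\in I_k$, where $\ini_{-1}=0$;
\item $G$ is generated over $\kappa(P)$ by the elements $\ini_{\omega_i}(g_i)$, and $\trdeg_{\kappa(P)}G=c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The graded ring $R=\bigoplus_{k\geq0}I_k/I_{k+1}$ is generated over the Artinian local ring $R_0=\mathcal O/I_1$ by the classes of the $g_i$ in degrees $\omega_i$. With $\omega=\max_i\omega_i$ we have $I_1^k\subseteq I_k\subseteq I_1^{\lceil k/\omega\rceil}$. By the Hilbert--Samuel theorem, the length of $\mathcal O/I_k$ therefore has exact order of growth $k^c$. This length is also that of $R_0\oplus\cdots\oplus R_{k-1}$, whose order of growth is $k^{\dim R}$ \cite[Sect.~4.4]{BH}. Hence $\dim R=c$.

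By hypothesis, $L$ induces maps $R_k\to R_{k-\varepsilon}$, where $R_{-1}=0$. Together they form a derivation of $R$. Choose a minimal prime $\mathfrak q$ of $R$ with $\dim R/\mathfrak q=c$. It is homogeneous, and by Lemma \ref{minprime} the derivation descends to $G=R/\mathfrak q$. The only prime of $R_0$ is its maximal ideal, so $G_0=\kappa(P)$. Let $\ini_k$ be the composite $I_k\to R_k\to G_k$. All the claims follow, since the dimension of a finitely generated domain over a field equals its transcendence degree.
\end{proof}

The next definition is a form of the analytic independence of Northcott and Rees \cite{NR}.

\begin{definition}
A tuple $\bq=(q_0,\ldots,q_{c-1})$ of elements of a prime $P\subseteq\kx$ is \emph{independent at $P$} if, for every $m\geq0$ and every finite relation $\sum_{|\alpha|\geq m}h_\alpha\bq^\alpha=0$ with $h_\alpha\in\kx$, all $h_\alpha$ with $|\alpha|=m$ belong to $P$.
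\end{definition}

\begin{proposition}\label{indep}
Let $1\leq c\leq n$.
\begin{enumerate}
\item For each minimal prime $P$ of $J$ of height $c$, some tuple in $\Lambda_0\times\cdots\times\Lambda_{c-1}$ is independent at $P$.
\item There is a single tuple $(q_0,\ldots,q_{c-1})$, with $q_j$ in the $K$-span of $\Lambda_j$, that is independent at every minimal prime of $J$ of height $c$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix such a prime $P$ and put $\kappa=\kappa(P)$. Choose finitely many generators of $J$ among the $L^jp$ with $p\in A$, and give each weight $1$. Then $I_k=J^k\mathcal O$, and Lemma \ref{graded} applies with $\varepsilon=0$ because $J$ is invariant. Write $\bar q=\ini_1(q)$ for $q\in J$. This map is $K$-linear and $\overline{L^jp}=\partial^j\bar p$. We have $\partial\kappa\subseteq\kappa$, and the elements $\partial^j\bar p$ generate the fraction field of $G$ over $\kappa$. Lemma \ref{growth} with $W=\{\bar p\mid p\in A\}$ gives
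\begin{equation}\label{trdeg}
\trdeg_\kappa\kappa(\bar q\mid q\in\Lambda_j)\geq j+1\qquad(0\leq j<c).
\end{equation}

Suppose that $j<c$ and that $\bar q_0,\ldots,\bar q_{j-1}$ are algebraically independent over $\kappa$. Consider those $q$ in the span of $\Lambda_j$ for which $\bar q$ is algebraic over $\kappa(\bar q_0,\ldots,\bar q_{j-1})$. They form a $K$-subspace, which is proper by \eqref{trdeg}. For part 1, choose $q_j\in\Lambda_j$ outside it. For part 2, choose $q_j$ outside the finitely many such subspaces arising from the different primes, which is possible because $K$ is infinite.

After $c$ steps, $\bar q_0,\ldots,\bar q_{c-1}$ are algebraically independent over $\kappa$. Applying $\ini_m$ to a relation $\sum_{|\alpha|\geq m}h_\alpha\bq^\alpha=0$ gives $\sum_{|\alpha|=m}\ini_0(h_\alpha)\bar\bq^\alpha=0$. Hence $\ini_0(h_\alpha)=0$, that is, $h_\alpha\in P$, whenever $|\alpha|=m$.
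\end{proof}

\begin{example}
Let $x'=x$, $y'=2y$, and $A=\{p\}$ with $p=(x-y)^d$ and $d\geq2$. The largest invariant is the origin. All of $p,Lp,\ldots,L^{d-1}p$ vanish on the line $x=y$, so the origin is not a component of their zero set. Still, $p$ and $Lp=d(x-y)^{d-1}(x-2y)$ are algebraically independent forms of the same degree, and so they are independent at the ideal $(x,y)$.
\end{example}

\subsection{The Degree of the Largest Invariant}

\begin{theorem}[B\'ezout bound for invariants]\label{bezout}
In the setting of Notation \ref{setup}, let $1\leq c\leq n$. Then
\[
\sum_P\deg P\leq B_c=\prod_{j=0}^{c-1}\bigl(d+j(\delta-1)\bigr),
\]
where $P$ runs over the minimal primes of $J$ of height $c$.
\end{theorem}

\begin{proof}
By (D1) we may assume $K=\bbc$. Let $X$ be the union of the components of $\vc(J)$ of codimension $c$, and assume it is nonempty. By (D2) there are linear forms $\pi=(\ell_0,\ldots,\ell_{n-c})$ such that $\pi(X)$ is a hypersurface of degree $\deg X$. Take $\bq$ from Proposition \ref{indep} (2), so that $\deg q_j\leq d_j$.

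Theorem \ref{perron}, applied to the $n+1$ polynomials $\ell_0,\ldots,\ell_{n-c},q_0,\ldots,q_{c-1}$, gives a relation
\[
\sum_\alpha F_\alpha(\ell_0,\ldots,\ell_{n-c})\,\bq^\alpha=0
\]
in which the polynomials $F_\alpha$ have degree at most $B_c$ and are not all zero. Choose $F_\beta\neq0$ with $|\beta|$ minimal. By independence, $F_\beta(\ell_0,\ldots,\ell_{n-c})$ belongs to every minimal prime of $J$ of height $c$. Thus $F_\beta$ vanishes on the hypersurface $\pi(X)$, and $\deg X\leq\deg F_\beta\leq B_c$.
\end{proof}

\subsection{The Number of Lie Derivatives}

With different weights, Lemma \ref{graded} bounds the order of contact between a trajectory and a hypersurface. Our algorithm uses this bound to recognize points of the largest invariant.

\begin{theorem}\label{order}
Let $p\in\kx$ have degree at most $d$ and let $\mathbf a\in\bbc^n$. If $(L^jp)(\mathbf a)=0$ for $0\leq j\leq nB_n$, then $(L^jp)(\mathbf a)=0$ for all $j$. Consequently $\sqrt J=\sqrt{(\Lambda_{nB_n})}$.
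\end{theorem}

\begin{proof}
The last claim follows from the first by the Nullstellensatz. For the first, take $K=\bbc$ and suppose that $\mu\geq1$ is the least index with $(L^\mu p)(\mathbf a)\neq0$. We must show that $\mu\leq nB_n$.

Let $P$ be a minimal prime of $(p,Lp,\ldots,L^{\mu-1}p)$ with $\mathbf a\in\vc(P)$, and put $\kappa=\kappa(P)$. Then $L^\mu p\notin P$, and $c=\hgt P$ satisfies $1\leq c\leq\min(n,\mu)$ by Krull's height theorem. Give $L^jp$ the weight $\mu-j$ for $0\leq j<\mu$. The product rule shows that $LI_k\subseteq I_{k-1}$, so Lemma \ref{graded} applies with $\varepsilon=1$. Put $w=\ini_\mu(p)$. Then $\partial^jw=\ini_{\mu-j}(L^jp)$ for $0\leq j\leq\mu$. In particular $\partial^\mu w$ is a nonzero element of $\kappa$, and so $w\neq0$.

Let $\rho_j=\partial^jw/w$. We claim that $\rho_1,\ldots,\rho_c$ are algebraically independent over $\kappa$. Since $\rho_{j+1}=\partial\rho_j+\rho_1\rho_j$, each $\rho_j$ equals $\partial^{j-1}\rho_1$ plus a polynomial in lower derivatives of $\rho_1$. Hence $\kappa(\rho_1,\ldots,\rho_j)$ is the field $E_j$ of Lemma \ref{growth} for $W=\{\rho_1\}$. The field $E_\infty$ contains $w=\partial^\mu w/\rho_\mu$ and every $\partial^jw=\rho_jw$. It is therefore the fraction field of $G$, of transcendence degree $c$. Lemma \ref{growth} proves the claim.

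Choose $n-c$ of the variables, say $\bu$, whose classes $\bar\bu$ in $\kappa$ are algebraically independent over $\bbc$. Theorem \ref{perron} gives a relation
\[
\sum_{\alpha\in M}F_\alpha(\bu)\prod_{j=0}^c(L^jp)^{\alpha_j}=0,
\]
where $M$ is finite and nonempty, and each $\alpha\in M$ satisfies $F_\alpha\neq0$ and $\sum_jd_j\alpha_j\leq B_cd_c$. Put $\|\alpha\|=\sum_jj\alpha_j$. The product indexed by $\alpha$ lies in $I_{\mu|\alpha|-\|\alpha\|}$. Let $k$ be the least value of $\mu|\alpha|-\|\alpha\|$ on $M$, and let $M_0$ be the set where it is attained. Applying $\ini_k$ yields
\[
\sum_{\alpha\in M_0}F_\alpha(\bar\bu)\,w^{|\alpha|}\rho_1^{\alpha_1}\cdots\rho_c^{\alpha_c}=0,
\]
with every $F_\alpha(\bar\bu)$ nonzero. If $|\alpha|$ were constant on $M_0$, the tuples $(\alpha_1,\ldots,\alpha_c)$ would be distinct, and cancelling $w^{|\alpha|}$ would contradict the claim. So there are $\alpha,\beta\in M_0$ with $|\alpha|>|\beta|$. Since $jd_c\leq cd_j$ for $0\leq j\leq c$,
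\[
\mu\leq\mu(|\alpha|-|\beta|)=\|\alpha\|-\|\beta\|\leq\|\alpha\|\leq\frac{c}{d_c}\sum_{j=0}^cd_j\alpha_j\leq cB_c\leq nB_n.\qedhere
\]
\end{proof}

\section{Differential Elimination Within the B\'ezout Bound}\label{elimination}

\subsection{Explicit Regular Systems from Invariant Primes}

We now represent each minimal prime of $J$ by an explicit regular system, with no increase in degree. Let $P$ be a prime of $\kx$. Write $\xi_i$ for the class of $x_i$ in $\kappa(P)$, and put $\kappa_i=K(\xi_1,\ldots,\xi_i)$.

\begin{definition}
The variable $x_i$ is \emph{dependent} for $P$ if $\xi_i$ is algebraic over $\kappa_{i-1}$, and \emph{free} otherwise. For dependent $x_i$ let $e_i=[\kappa_i:\kappa_{i-1}]$. A \emph{pivot} for $x_i$ is a polynomial $T\in K[x_1,\ldots,x_i]$ of degree $e_i$ in $x_i$ such that $T(\xi_1,\ldots,\xi_{i-1},X)$ is a nonzero scalar multiple of the minimal polynomial of $\xi_i$ over $\kappa_{i-1}$.
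\end{definition}

A pivot belongs to $P$, while its initial and separant do not. The next lemma is a total-degree version of the linear estimates of Dahan and Schost \cite{DS}. It uses their idea of extracting triangular sets from Chow forms.

\begin{lemma}\label{pivot}
Every dependent variable has a pivot of total degree at most $\deg P$.
\end{lemma}

\begin{proof}
Let $x_i$ be dependent and let $\bu$ be the free variables among $x_1,\ldots,x_{i-1}$. Identify $k=K(\bu)$ with a subfield of $\kappa_{i-1}$; then $\kappa_i/k$ is finite. Choose a $K$-linear form $\ell$ in $x_1,\ldots,x_{i-1}$, possibly zero, whose class $\theta$ satisfies $\kappa_{i-1}=k(\theta)$. With new variables $t,z$, put
\[
N=\prod_\sigma\bigl(z-\sigma\theta-t\,\sigma\xi_i\bigr)\in k[t,z],
\]
where $\sigma$ runs over the $k$-embeddings of $\kappa_i$ into its algebraic closure. The factors are distinct, so $N$ is the minimal polynomial of $\theta+t\xi_i$ over $k(t)$. Let $a\in K[\bu]$ be the least common denominator of its coefficients and let $H=aN$. By Gauss's lemma, $H$ is irreducible in $K[\bu,t,z]$ and in $K(t)[\bu,z]$. Over $K(t)$ it therefore defines the closure of the image of the variety of $P$ under the linear map $\bx\mapsto(\bu,\ell+tx_i)$. By (D1) and (D2), its total degree in $(\bu,z)$ is at most $\deg P$.

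Let $T$ be the coefficient of $t^{e_i}$ in $H(\bu,t,\ell+tx_i)$. It has total degree at most $\deg P$. Its degree in $x_i$ is at most $e_i$, because each factor $x_i$ comes with a factor $t$. Substituting $(\xi_1,\ldots,\xi_{i-1},X)$ for $(x_1,\ldots,x_i)$ turns $H(\bu,t,\ell+tx_i)$ into
\[
a\prod_\sigma\bigl(\theta-\sigma\theta+t(X-\sigma\xi_i)\bigr).
\]
Exactly $e_i$ of the embeddings fix $\theta$. Their factors multiply to $t^{e_i}m(X)$, where $m$ is the minimal polynomial of $\xi_i$ over $\kappa_{i-1}$. Hence
\[
T(\xi_1,\ldots,\xi_{i-1},X)=a\,m(X)\prod_{\sigma\theta\neq\theta}(\theta-\sigma\theta),
\]
and $T$ is a pivot.
\end{proof}

\begin{proposition}\label{lift}
Let $P$ be an invariant prime and let $\mathcal T$ consist of one pivot for each dependent variable. Let
\[
A_P=\mathcal T\cup\{x_j'-f_j\mid x_j\text{ is free}\},
\]
and let $S_P$ consist of $1$ and the initials and separants of $\mathcal T$. Then:
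\begin{enumerate}
\item $(A_P,S_P)$ is an explicit regular system;
\item $P=(\mathcal T):S_P^\infty$, and $h\in\kx$ lies in $P$ if and only if its pseudoremainder by $\mathcal T$ is zero;
\item $[A_P]:S_P^\infty=\phi^{-1}(P)$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. The leaders of $A_P$ are the dependent variables and the first derivatives of the free variables. They are distinct, and no proper derivative of any of them occurs in $A_P\cup S_P$. The separant of $x_j'-f_j$ is $1$.

2. Pseudodivide $h$ by the pivots in decreasing order of leaders. This gives $sh\equiv r\pmod{(\mathcal T)}$, where $s$ is a product of initials and $\deg_{x_i}r<e_i$ for each dependent $x_i$. By induction on the number of variables, a nonzero polynomial with these degree bounds does not vanish at $(\xi_1,\ldots,\xi_n)$. Since $s\notin P$, we have $h\in P$ if and only if $r=0$. This also gives $P\subseteq(\mathcal T):S_P^\infty$. The reverse inclusion holds because $P$ is a prime that contains $\mathcal T$ and misses $S_P$.

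3. Let $I=[A_P]:S_P^\infty$. By Lemma \ref{phi}, $\phi^{-1}(P)=[\xpf,P]$ is a prime differential ideal. It contains $A_P$ and misses $S_P$, so it contains $I$. Conversely, $I$ is a differential ideal, being a saturation of one, and it contains $P$ by part 2. It remains to show that $x_i'-f_i\in I$, which we do by induction on $i$. This is clear if $x_i$ is free. Otherwise let $T$ be its pivot. By \eqref{chain},
\[
\frac{\partial T}{\partial x_i}\,(x_i'-f_i)=T'-LT-\sum_{j<i}\frac{\partial T}{\partial x_j}\,(x_j'-f_j).
\]
Here $T'\in I$, $LT\in P\subseteq I$ by invariance, and the sum lies in $I$ by induction. As $\partial T/\partial x_i\in S_P$, we obtain $x_i'-f_i\in I$.
\end{proof}

We can now state our version of the decomposition theorem in \cite[Sect.~4.1]{SP}.

\begin{theorem}[Decomposition of the largest invariant]\label{main}
In the setting of Notation \ref{setup}, there are explicit regular systems $(A_1,S_1),\ldots,(A_r,S_r)$, with $r=0$ if $J=\kx$, that have the following properties. Write $P_i=(A_i\cap\kx):S_i^\infty\subseteq\kx$.
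\begin{enumerate}
\item Both
\[
\sqrt{[\xpf,A]}=\bigcap_{i=1}^r[A_i]:S_i^\infty
\qquad\text{and}\qquad
\sqrt J=\sqrt{[\xpf,A]}\cap\kx=\bigcap_{i=1}^rP_i
\]
are irredundant prime decompositions.
\item Let $D_i$ be the largest total degree of a nondifferential polynomial in $A_i\cup S_i$. Then
\[
\sum_{\hgt P_i=c}D_i\ \leq\sum_{\hgt P_i=c}\deg P_i\ \leq\ B_c\qquad(1\leq c\leq n).
\]
In particular, every $D_i$ is at most $B_n$, and $r\leq B_1+\cdots+B_n$.
\item A polynomial lies in $\sqrt J$ if and only if its pseudoremainder by each $A_i\cap\kx$ is zero.
\item If $K\subseteq\bbr$, each $\vr(P_i)$ is an invariant set of $\bx'=\mathbf f(\bx)$, and their union is the largest invariant set contained in $\vr(A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P_1,\ldots,P_r$ be the minimal primes of $J$. They are nonzero, and they are invariant by Lemma \ref{minprime}. Let $(A_i,S_i)$ be the system of Proposition \ref{lift} for $P_i$, built from the pivots of Lemma \ref{pivot}. By Lemma \ref{phi},
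\[
\sqrt{[\xpf,A]}=\phi^{-1}(\sqrt J)=\bigcap_i\phi^{-1}(P_i)=\bigcap_i[A_i]:S_i^\infty.
\]
Since $\phi$ is the identity on $\kx$, intersecting with $\kx$ gives the second decomposition. It is irredundant, and hence so is the first. Part 2 follows from Lemma \ref{pivot} and Theorem \ref{bezout}, part 3 from Proposition \ref{lift} (2), and part 4 from Section \ref{lie}.
\end{proof}

\begin{remark}
The algorithm $\mathtt{RGA}_o$ also accepts a finite set $S\subseteq\kx\setminus\{0\}$ of inequations. To decompose $\sqrt{[\xpf,A]:S^\infty}$, it suffices to omit the systems for which $P_i$ meets $S$. The degrees of the elements of $S$ therefore do not enter the bounds.
\end{remark}

\subsection{The Algorithm \alg}

In this subsection $K=\bbq$. Subscripts $z$ and $\lambda_i$ denote partial derivatives, and $P_{\leq B_n}$ is the vector space of elements of $P$ of degree at most $B_n$.

\medskip
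\noindent\alg:
\begin{itemize}
\item \emph{Informal summary}: As in the proof of Theorem \ref{bezout}, a lowest coefficient of a relation among the first Lie derivatives vanishes on a projection of a component. Factoring these coefficients gives a list of points that includes a generic point of every component. Theorem \ref{order} and linear algebra then remove the superfluous points and produce the pivots.
\item \emph{Input}: $\mathbf f$ and $A$ as in Notation \ref{setup}.
\item \emph{Output}: explicit regular systems as in Theorem \ref{main}.
\end{itemize}
\begin{enumerate}
\item Replace $A$ by a maximal linearly independent subset, and compute $\Lambda_{nB_n}$.
\item Do the following for every $1\leq c\leq n$, every $\bq\in\Lambda_0\times\cdots\times\Lambda_{c-1}$, and every partition of the variables into $\bu$ and $\by$ with $|\by|=c$. Let $\lambda=(\lambda_1,\ldots,\lambda_c)$, $z$, and $Q=(Q_0,\ldots,Q_{c-1})$ be new variables.
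\begin{enumerate}
\item By solving a linear system, find a nonzero $F=\sum_\alpha F_\alpha(\lambda,\bu,z)Q^\alpha$ of total degree at most $2B_c$ with $\sum_\alpha F_\alpha(\lambda,\bu,\lambda\cdot\by)\,\bq^\alpha=0$.
\item Choose $F_\beta\neq0$ with $|\beta|$ minimal and factor it over $\bbq$.
\item For each irreducible factor $H$ that involves $z$, record the point $\eta$ with coordinates $\bu$ and $y_i=-H_{\lambda_i}/H_z$, taken in the fraction field of $\bbq[\lambda,\bu,z]/(H)$.
\end{enumerate}
\item Discard each point at which some element of $\Lambda_{nB_n}$ is nonzero. For each remaining point $\eta$, compute the space $V_\eta$ of polynomials in $\bbq[\bx]$ of degree at most $B_n$ that vanish at $\eta$. Keep the spaces that are minimal under inclusion, without repetition.
\item For each space $V$ that was kept and each $1\leq i\leq n$, look for the lexicographically least pair $(e,D)$ with $1\leq e\leq D\leq B_n$ for which some $T\in V\cap\bbq[x_1,\ldots,x_i]$ has $\deg_{x_i}T\leq e$, $\deg T\leq D$, and a coefficient of $x_i^e$ that is not in $V$. If there is such a pair, take $T$ as the pivot for $x_i$. Otherwise declare $x_i$ free. For each $V$, return the system of Proposition \ref{lift}.
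\end{enumerate}

\begin{theorem}[Termination and correctness of \alg]\label{correct}
On rational input, \alg\ terminates and returns systems with all the properties in Theorem \ref{main}.
\end{theorem}

\begin{proof}
All loops are finite, and step 1 does not change $J$. In step 2(a), $F$ exists by Theorem \ref{perron}, applied to the $n+c+1$ polynomials $\lambda,\bu,\lambda\cdot\by,\bq$ in $n+c$ variables. In step 2(c), $H$ does not divide $H_z$, so $\eta$ is defined. Let $P_\eta\subseteq\bbq[\bx]$ be the prime ideal of polynomials that vanish at $\eta$.

We first show that every minimal prime $P$ of $J$ equals some $P_\eta$. Consider the iteration in which $c=\hgt P$, the tuple $\bq$ is independent at $P$ (Proposition \ref{indep} (1)), and the classes $\bar\bu$ form a transcendence basis of $\kappa(P)$. Let $\psi:\bbq[\lambda,\bu,z]\to\kappa(P)[\lambda]$ fix $\lambda$ and send $\bu$ to $\bar\bu$ and $z$ to $\lambda\cdot\bar\by$. Apply independence to the coefficient of each monomial in $\lambda$ in the identity of step 2(a). This gives $\psi(F_\beta)=0$. So $\ker\psi$ is a nonzero prime that meets $\bbq[\lambda,\bu]$ only in $0$. It is therefore generated by an irreducible factor $H$ of $F_\beta$ that involves $z$. Differentiating $H(\lambda,\bar\bu,\lambda\cdot\bar\by)=0$ with respect to $\lambda_i$ gives
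\[
\psi(H_{\lambda_i})+\bar y_i\,\psi(H_z)=0.
\]
Hence the embedding of fraction fields induced by $\psi$ takes $\eta$ to $(\bar\bu,\bar\by)$, and $P_\eta=P$.

By Theorem \ref{order}, a point survives step 3 exactly when $P_\eta\supseteq J$. Thus every $V_\eta$ contains $P_{\leq B_n}$ for some minimal prime $P$, and every such space $P_{\leq B_n}$ occurs. By Theorem \ref{bezout} and (D3), $P_{\leq B_n}$ has zero set $\vc(P)$, so distinct minimal primes give incomparable spaces. Step 3 therefore keeps exactly the spaces $P_{\leq B_n}$.

Finally let $V=P_{\leq B_n}$. A polynomial of degree at most $B_n$ is in $V$ if and only if it is in $P$. Any $T$ as in step 4 thus gives an equation of degree $e$ for $\xi_i$ over $\kappa_{i-1}$, which forces $x_i$ to be dependent and $e\geq e_i$. Conversely, if $x_i$ is dependent, Lemma \ref{pivot} shows that the pair $(e_i,\deg P)$ qualifies. So step 4 identifies the dependent variables and finds pivots of degree at most $\deg P$, which is all that the proof of Theorem \ref{main} requires.
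\end{proof}

\subsection{Upper and Lower Bounds}

\begin{theorem}[Complexity of \alg]\label{time}
Let $\Delta=d+n\delta$. On rational input of bit length $b$, \alg\ can be run deterministically in $b^{O(1)}\Delta^{O(n^2)}$ bit operations.
\end{theorem}

\begin{proof}
We have $B_n\leq\Delta^n$, and $|A|\leq(d+1)^n\leq\Delta^n$ after step 1. Step 2 therefore has at most $n2^n(n|A|)^n=\Delta^{O(n^2)}$ iterations, each recording at most $2B_n$ points.

A polynomial $h$ of degree at most $e$ vanishes at $\eta$ exactly when $H$ divides the polynomial obtained by substituting the coordinates of $\eta$ into $h$ and multiplying by $H_z^e$. With the coefficients of the quotient as extra unknowns, this is a linear condition on $h$. Step 3 is thus linear algebra over $\bbq$. So is step 4: for fixed $(e,D)$, the polynomials $T\in V\cap\bbq[x_1,\ldots,x_i]$ satisfying the degree bounds form a vector space, and it suffices to test the coefficient of $x_i^e$ on a basis.

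All these polynomials have at most $2n+1$ variables and degree $\Delta^{O(n)}$, hence $\Delta^{O(n^2)}$ coefficients. After denominators are cleared, each application of $L$ in step 1 adds $(b+n\log\Delta)^{O(1)}$ bits to the coefficients. Everything else is obtained through a bounded number of successive stages. Each stage forms products of $\Delta^{O(n)}$ known polynomials, solves linear systems with $\Delta^{O(n^2)}$ rows and columns, or factors polynomials over $\bbq$. Each of these takes time polynomial in $\Delta^{n^2}$ and in the bit length of the coefficients involved; for factorization see \cite{Chistov}.
\end{proof}

The last theorem shows that, for $n\geq3c+1$, the number $B_c$ cannot be lowered in Theorem \ref{bezout} or Theorem \ref{main}. This remains so if one allows redundant or nonprime decompositions, such as those that $\mathtt{RGA}_o$ may return.

\begin{theorem}[Lower bound]\label{lower}
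Let $c,d,\delta\geq1$ and $n\geq3c+1$. There are $\mathbf f$ and $A=\{p\}$ as in Notation \ref{setup}, with rational coefficients, such that:
\begin{enumerate}
\item $\vc(J)$ is irreducible, of codimension $c$ and degree exactly $B_c$;
\item whenever $\sqrt J$ is a finite intersection of ideals $(C_i):S_i^\infty$ with $C_i,S_i\subseteq\kx$ and $C_i$ triangular, some $C_i$ contains a polynomial of degree at least $B_c$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1 we may take $n=3c+1$, since further variables can be given derivative $0$. Name the variables $w$ and $z_i,y_i,v_i$ for $1\leq i\leq c$. Put $h_i=i\,z_i^{\delta-1}$ and $v_{c+1}=0$, and define
\[
w'=z_i'=0,\qquad y_i'=h_iy_i,\qquad v_i'=h_iv_i+w^{\delta-1}v_{i+1},\qquad
p=w^{d-1}v_1+\sum_{i=1}^cz_i^{d-1}y_i.
\]
Let $q_j=L^jp$, a form of degree $d_j$. The operators $L-h_i$ commute with one another and with multiplication by $w,z_1,\ldots,z_c$. Their product annihilates $v_1$ and every $y_i$, hence also $p$. So $q_c\in(q_0,\ldots,q_{c-1})$, and $J=(q_0,\ldots,q_{c-1})$.

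For $j<c$, the form $q_j$ equals $w^{d_j-1}v_{j+1}$ plus terms free of $v_{j+1},\ldots,v_c$. After inverting $w$, the equations $q_j=0$ can thus be solved in turn for $v_1,\ldots,v_c$. Hence $J$ generates a prime ideal of height $c$ in $\bbc[\bx][1/w]$.

We show that no component of $\vc(J)$ lies in $\{w=0\}$. Let $\tau\in\bbc$ be transcendental, and cut the cone $\vc(J)\cap\{w=0\}$ by the $2c$ hyperplanes $v_i=0$ and $y_i=\tau^iz_i$. At a point of the intersection,
\[
\sum_{i=1}^ch_i^j\,\tau^iz_i^d=0\qquad(0\leq j<c).
\]
By the Vandermonde determinant, for each $k$ the sum of $\tau^iz_i^d$ over the indices $i$ with $h_i=h_k$ is zero. Suppose that $z_k\neq0$. For those indices the ratios $z_i/z_k$ are algebraic numbers: if $\delta=1$ then $i=k$, and otherwise $(z_i/z_k)^{\delta-1}=k/i$. Dividing by $z_k^d$ contradicts the transcendence of $\tau$. So the intersection is the origin, and the cone has dimension at most $2c$. Every component of $\vc(J)$ has dimension at least $n-c=2c+1$, as required.

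It follows that $\vc(J)$ is irreducible of codimension $c$, and that the forms $q_0,\ldots,q_{c-1}$ cut it out with multiplicity one. By B\'ezout's theorem its degree is $d_0\cdots d_{c-1}=B_c$.

For part 2, use (D2) to make a rational linear change of coordinates after which the projection of $\vc(J)$ to $x_1,\ldots,x_{n-c+1}$ is a hypersurface of degree $B_c$. This preserves part 1 and the degrees of $\mathbf f$ and $p$. The ideal $P=\sqrt J$ is prime, so it equals one of the ideals $(C_i):S_i^\infty$. Then $P$ misses $S_i$ and is a minimal prime of $(C_i)$, so $|C_i|\geq c$ by Krull's height theorem. The leaders in $C_i$ are distinct, so the element with the lowest leader lies in $K[x_1,\ldots,x_{n-c+1}]$. It is nonzero and vanishes on a hypersurface of degree $B_c$, so its degree is at least $B_c$.
\end{proof}

\begin{remark}
For $n\geq4$, the degree needed in the worst case therefore lies between $B_c$ and $B_n$, where $c=\lfloor(n-1)/3\rfloor$. If $\delta\geq2$, the last $\lfloor c/2\rfloor$ factors of $B_c$ are each at least $\Delta/24$, so this degree is $\Delta^{\Theta(n)}$ as $n\to\infty$. The dense coefficient array of such a polynomial has $\Delta^{\Theta(n^2)}$ entries. Thus for $\delta\geq 2$ the exponent in Theorem \ref{time} has the best possible order among algorithms that write their output densely.
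\end{remark}

\section{Related Work}\label{related}

\subsection{Invariant Generation and Checking}

Higher Lie derivatives are the basis of the invariance criteria of Liu, Zhan, and Zhao \cite{LZZ} and Ghorbal and Platzer \cite{GP}. Boreale \cite{Boreale} computes the ideal $J$ with Gr\"obner bases. The description of $\sqrt J$ by explicit regular systems is due to Simmons and Platzer \cite{SP}, building on Boulier et al.\ \cite{BLOP}. They note that they could not substitute a faster algebraic decomposition, such as Sz\'ant\'o's \cite{Szanto}, into their algorithm, because they could not show that it preserves differential solutions. We avoid this difficulty by decomposing $J$ first and lifting its invariant primes afterwards. Like $\mathtt{RGA}_o$, our algorithm uses neither Gr\"obner bases nor real quantifier elimination. Unlike $\mathtt{RGA}_o$, it needs polynomial factorization.

\subsection{Complexity}

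Hrushovski and Pillay \cite{HP} proved a doubly exponential B\'ezout-type bound for differential equations. Binyamini \cite{BinB} made it singly exponential by using flat limits of complete intersections. His Corollary 8 gives the bound on $\deg\vc(J)$ quoted in the introduction, with a constant that grows roughly like $n^{n^2/2}$. It also covers implicit systems and Newton polytopes, which we do not treat. For explicit systems, Theorem \ref{bezout} removes that constant, and its bound in codimension $c$ does not depend on $n$.

Novikov and Yakovenko \cite{NY} gave a doubly exponential bound on the number of Lie derivatives that generate $J$ as an ideal. Theorem \ref{order} concerns only the radical. For that question Gabrielov \cite{Gab} found the first singly exponential bound, using the first Lie derivatives of a deformation of $p$, and Binyamini \cite{BinM} improved it to $2^{n+1}(d+(n-1)\delta)^n$. The number $nB_n$ is smaller than this by a factor of at least $2^{n+1}/n$. Better estimates are known in special cases, for example when $n=3$ \cite{GJR}, or when the trajectory is Zariski dense and $d$ is large compared with $n$ and $\delta$ \cite{BinC}. The earlier multiplicity bounds, combined with the usual B\'ezout inequality, already give $\deg\vc(J)\leq\Delta^{O(n^2)}$. Combined with a general decomposition algorithm \cite{Chistov}, they also give the components in singly exponential time. What is new here is the exact degree bound and the running time that matches the size of dense output.

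Several of our tools come from effective algebraic geometry. Jelonek \cite{Jelonek} used Perron's theorem for the effective Nullstellensatz. Taking a lowest coefficient to overcome excess intersection goes back to Canny \cite{Canny}, and step 2(c) of \alg\ is Kronecker's parametrization. Proposition \ref{indep} was suggested by the distinguished varieties of intersection theory \cite{Fulton}. The products $B_c$ also occur in the bounds of Mukhina and Pogudin \cite{MP} and Jeronimo and Lanciano \cite{JL} for the differential equation satisfied by an output of a polynomial system, and the latter authors derive them from a version of Perron's theorem. Those bounds concern the relation among $p,Lp,L^2p,\ldots$ rather than the common zeros of these polynomials.

\section{Conclusion}\label{conclusion}

Although the largest algebraic invariant in a variety is defined by Lie derivatives of all orders, its components of codimension $c$ obey the B\'ezout bound of the first $c$ of them. This replaces the nonelementary bound for its decomposition into regular differential systems by $B_n$, and it leads to a singly exponential algorithm for rational input.

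Several questions remain. We have not determined the exact worst case when $n<3c+1$, and we do not know how far $nB_n$ is from the largest possible order of contact. Our degree bounds concern complex components and say nothing about the real radical of $J$. Finally, \alg\ is designed for its worst-case analysis and has not been implemented. It would be useful to know whether a more compact representation of the output allows a running time polynomial in $n$, $B_n$, and the input length.

\section{Appendix}

\begin{proof}[Proof of Theorem \ref{perron}]
The cited theorem is the case $\deg g_i=e_i$, over an arbitrary field. In general, apply it over $K(s)$ to the polynomials $g_i+sX_1^{e_i}$. Scale the resulting relation so that its coefficients lie in $K[s]$ and are not all divisible by $s$, and set $s=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{minprime}]
Factor out $I$ and localize at $\mathfrak q$. The derivation passes to the resulting local ring, whose maximal ideal consists of nilpotents. For $a$ in that ideal, let $m\geq1$ be least with $a^m=0$. Then $ma^{m-1}\partial a=0$, so $\partial a$ is not a unit. Hence $\partial$ preserves the maximal ideal, and so it preserves the preimage $\mathfrak q$.
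\end{proof}

\begin{proof}[Proof of Lemma \ref{growth}]
We have $\partial E_i\subseteq E_{i+1}$. Suppose that $E_{i+1}$ is algebraic over $E_i$, and let $a\in E_{i+1}$ have minimal polynomial $m=\sum_km_kX^k$ over $E_i$. Differentiating $m(a)=0$ gives
\[
\frac{dm}{dX}(a)\,\partial a=-\sum_k(\partial m_k)a^k.
\]
The first factor is nonzero in characteristic zero, so $\partial a\in E_{i+1}$. Thus $E_{i+1}=E_\infty$ and $\trdeg_\kappa E_i=\trdeg_\kappa E_\infty$. The transcendence degree therefore increases at every step until it reaches its final value.
\end{proof}

\begin{proof}[Proof of Lemma \ref{phi}]
The identity $\phi(g')=L\phi(g)$ holds on generators, hence for all $g$. So $\phi^{-1}(I)$ is a differential ideal, and it contains $\xpf$ and $I$. By \eqref{chain} and induction, $h^{(k)}\equiv L^kh$ modulo $[\xpf]$ for all $h\in\kx$. Taking $h=x_i$ shows that $g\equiv\phi(g)$ for every $g\in K\{\bx\}$, whence $\phi^{-1}(I)\subseteq[\xpf,I]$. Taking $h\in A$ shows that $J\subseteq[\xpf,A]$, whence $[\xpf,J]=[\xpf,A]$.
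\end{proof}

\end{document}
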